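# A COUNTING PROOF OF CHERNOFF'S THEOREM ON THE SEQUENTIAL DESIGN OF EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** An experimenter who plans each trial around the explanation that currently fits best will plan some trials around the true state of nature and some around false ones. A trial planned around a false state tends to discredit that state, so such trials should be few. A trial planned around the true state gathers evidence at the best possible rate. One would like to bound the length of the investigation simply by counting the two kinds.

Chernoff [3] formalized this behavior as his procedure A. He treated two hypotheses, finitely many states and finitely many experiments. He assumed that log-likelihood ratios have finite variance and that every experiment distinguishes every pair of states. He proved an upper bound for the risk of procedure A as the cost of sampling tends to zero, and a matching lower bound for all procedures whose risks are of the same order.

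The lower bound now has a short proof by change of measure (see [6], [8] and [1]), a form of which is included below. The work lies in the upper bound. In [3] one first obtains an exponential tail bound for the last time at which the estimate is wrong. One then splits each log-likelihood ratio into three parts, proves large deviation bounds for two of them, and converts these into bounds on last passage times. The finite-sample analysis in [10] is also built on the last wrong estimate and on concentration inequalities.

In this paper the upper bound is proved by counting. One short lemma bounds both kinds of trials, and neither count uses the other. There is no last wrong estimate, no law of large numbers, no splitting of the log-likelihood ratio and no estimate of overshoot. Both of Chernoff's theorems are obtained in full.

States and experiments are still finite in number, but the other assumptions can be weakened at no cost. The information numbers must be finite, and the experiment designed for a state must distinguish that state from the others. When all hypotheses are simple, the second condition holds as soon as each pair of states is distinguished by some experiment. In that setting the extra exploration used in [11] and [12] is therefore not needed for asymptotic optimality, as conjectured by Vaidhiyan and Sundaresan [14].

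The ingredients have precedents. Lemma 1 is a variant of the multiplicative drift theorem (see [5] and [4]) in which only some of the steps contract. The square root of the likelihood ratio is used in [3]. The closest earlier argument is that of Kartik, Nayyar and Mitra [7], who use the contraction of a sum of small powers of likelihood ratios for tests of fixed sample size. That a false estimate can persist only if its own design fails to expose it is a familiar idea in adaptive control and bandit problems (see [2] and [13]). What is contributed here is the reduction of the upper bound to two separate applications of one counting lemma.

**2. Preliminaries involving one supermartingale.** We shall use Ville's inequality [15], which follows from optional stopping: for a nonnegative supermartingale $Y_0, Y_1, \ldots$ and $a>0$,

$$P\{Y_n \ge a \text{ for some } n\} \le \mathcal{E}(Y_0)/a. \tag{2.1}$$

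A decreasing sequence that starts at $y$ can shrink by the factor $e^{-b}$ only about $(\log y)/b$ times before it falls below one. The same is true in the mean for a supermartingale.

LEMMA 1: *Let $Y_n$ be a nonnegative supermartingale relative to $\mathcal{F}_n$, with constant initial value $y\ge 1$, and let $b>0$. Let $M$ be the number of indices $n\ge0$ at which*

$$Y_n \ge 1 \quad\text{and}\quad \mathcal{E}(Y_{n+1}\mid \mathcal{F}_n) \le e^{-b}Y_n. \tag{2.2}$$

*Then $\mathcal{E}(M) \le 1 + (1+\log y)/b$.*

PROOF: Let $M_n$ count the indices less than $n$ at which (2.2) holds. Then $M_{n+1}$ is $\mathcal{F}_n$-measurable, and $e^{bM_n}Y_n$ is again a supermartingale starting at $y$. If $M>m$, this supermartingale is at least $e^{bm}$ at the $(m+1)$st index satisfying (2.2). By (2.1), $P\{M>m\}\le ye^{-bm}$, and so

$$\mathcal{E}(M) = \sum_{m\ge 0}P\{M>m\} \le 1+\int_0^\infty \min(1, ye^{-bx})\,dx = 1+\frac{1+\log y}{b}.$$

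**3. Formal description of the problem and of procedure A.** There are $s$ states of nature, partitioned into two or more nonempty sets called hypotheses. The states outside the hypothesis of $\theta$ form the set $a(\theta)$. There are $k$ pure experiments $E_1,\ldots,E_k$. A randomized experiment performs $E_j$ with some probability $p_j$, and its outcome includes the index $j$.

Let $f(x,\theta,E)$ be the density of the outcome of a pure or randomized experiment $E$. Put

$$z(\theta,\varphi,E)=\log\frac{f(x,\theta,E)}{f(x,\varphi,E)},\qquad I(\theta,\varphi,E)=\mathcal{E}_\theta\, z(\theta,\varphi,E)=\sum_j p_jI(\theta,\varphi,E_j),$$

and

$$I(\theta)=\max_E\ \min_{\varphi\in a(\theta)} I(\theta,\varphi,E). \tag{3.1}$$

For each $\theta$ fix an experiment $E(\theta)$ attaining this maximum. We say that $E$ *distinguishes* $\theta$ from $\varphi$ if its outcome has different distributions under the two states. This relation is symmetric and is equivalent to $I(\theta,\varphi,E)>0$.

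At each stage a procedure either stops and selects a hypothesis, or chooses the next experiment. It may use the past and auxiliary randomization in any measurable way. Given the past, the outcome of the $n$th experiment $E^{(n)}$ has density $f(x,\theta,E^{(n)})$.

Let $N$ be the sample size and $c$ the cost per observation, where $0<c<1$, and write $\ell=-\log c$. The risk $R(\theta)$ is $c\,\mathcal{E}_\theta(N)$ plus the expected loss. A correct decision has loss zero. Wrong decisions have finite positive losses that do not depend on $c$.

Procedure A is the following. *Begin with any experiment. After $n\ge1$ observations let $\hat\theta_n$ be a state of greatest likelihood, with ties broken by any rule. If its likelihood is more than $1/c$ times that of every state in $a(\hat\theta_n)$, stop and select the hypothesis containing $\hat\theta_n$. Otherwise perform $E^{(n+1)}=E(\hat\theta_n)$.*

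We make two assumptions.

(a) *All the numbers $I(\theta,\varphi,E_j)$ are finite.*

(b) *For each $\theta$, the experiment $E(\theta)$ distinguishes $\theta$ from every other state.*

The finite variance assumption of [3] implies (a), and the positivity assumption (5.3) of [3] implies (b). In turn (b) implies $I(\theta)>0$.

Fix the true state $\theta_0$, to which $P$ and $\mathcal{E}$ without subscripts will refer. For any procedure let

$$L_n(\varphi)=\prod_{i\le \min(n,N)}\frac{f(x_i,\varphi,E^{(i)})}{f(x_i,\theta_0,E^{(i)})},$$

so that $L_n(\theta_0)=1$. Let $\mathcal{F}_n$ record the history through the $n$th outcome and the choice that follows it, but not the random draw within $E^{(n+1)}$. For $0<t\le 1$ define

$$m(t,\varphi,E)=\mathcal{E}\,e^{-tz(\theta_0,\varphi,E)}.$$

By (a), the distributions of an outcome under the various states are mutually absolutely continuous, so $m(1,\varphi,E)=1$. Jensen's inequality then gives $m(t,\varphi,E)\le1$, with strict inequality if $t<1$ and $E$ distinguishes $\theta_0$ from $\varphi$. Moreover

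$$\mathcal{E}\{L_{n+1}(\varphi)^t\mid\mathcal{F}_n\}=m(t,\varphi,E^{(n+1)})\,L_n(\varphi)^t\qquad\text{on }\{N>n\}. \tag{3.2}$$

Hence *$L_n(\varphi)^t$ is a supermartingale starting at one, however the experiments are chosen.*

Finally, as $t$ decreases from one to zero, $(1-e^{-tz})/t$ increases from the integrable variable $1-e^{-z}$ to $z$. By monotone convergence,

$$m(t,\varphi,E)=1-tI(\theta_0,\varphi,E)+o(t)\qquad\text{as }t\to0. \tag{3.3}$$

**4. Sample size and risk of procedure A.** We shall sort the trials according to the state for which they were designed. A false state can be the estimate only while its likelihood ratio is at least one. The true state can be the estimate without ending the test only while some alternative has likelihood ratio at least $c$. Lemma 1 applies to both situations.

LEMMA 2: *Under* (a) *and* (b), *procedure A has $\mathcal{E}(N)\le[1+o(1)]\,\ell/I(\theta_0)$ as $c\to0$.*

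PROOF: Let $N_\theta$ be the number of $n$ with $1\le n<N$ and $\hat\theta_n=\theta$. At each such $n$ we have $E^{(n+1)}=E(\theta)$. Whether or not $N$ is finite,

$$N=1+\sum_\theta N_\theta .$$

For $\theta\ne\theta_0$, take

$$Y_n=L_n(\theta)^{1/2},\qquad b_\theta=-\log m(\tfrac12,\theta,E(\theta)).$$

By (b), $b_\theta>0$. At each $n$ counted by $N_\theta$ we have $L_n(\theta)\ge L_n(\theta_0)=1$. With (3.2), this shows that (2.2) holds there. Lemma 1 gives

$$\mathcal{E}(N_\theta)\le1+1/b_\theta, \tag{4.1}$$

a bound that does not depend on $c$.

For $\theta=\theta_0$, fix $0<t<1$ and take

$$Y_n=\sum_{\varphi\in a(\theta_0)}\left[\frac{L_n(\varphi)}{c}\right]^t,\qquad b(t)=-\log\max_{\varphi\in a(\theta_0)}m(t,\varphi,E(\theta_0)).$$

Here $1\le Y_0\le sc^{-t}$, and $b(t)>0$ by (b). At each $n$ counted by $N_{\theta_0}$ the procedure has not stopped, so $L_n(\varphi)\ge c$ for some $\varphi\in a(\theta_0)$. With (3.2), this again gives (2.2). By Lemma 1,

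$$\mathcal{E}(N_{\theta_0})\le1+\frac{1+\log s+t\ell}{b(t)}. \tag{4.2}$$

Adding these bounds, we get $\limsup_{c\to0}\mathcal{E}(N)/\ell\le t/b(t)$ for every $t$ in $(0,1)$. By (3.3) and the choice of $E(\theta_0)$, we have $b(t)/t\to I(\theta_0)$ as $t\to0$. This proves the lemma.

The probability of error is bounded in the usual way.

LEMMA 3: *Under* (a), *procedure A selects a wrong hypothesis with probability at most $(s-1)c$.*

PROOF: After a wrong decision $\theta_0\in a(\hat\theta_N)$, so the stopping rule gives $L_N(\hat\theta_N)>1/c$. By (2.1), each of the $s-1$ sequences $L_n(\varphi)$ with $\varphi\neq\theta_0$ reaches $1/c$ with probability at most $c$.

The expected loss is thus $O(c)=o(c\ell)$. Since $\theta_0$ was arbitrary, we have proved

THEOREM 1: *Under* (a) *and* (b), *as $c\to0$, procedure A has*

$$R(\theta)\le-[1+o(1)]\,c\log c/I(\theta)\qquad\text{for every }\theta.$$

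**5. Optimality of procedure A for small cost.** The next theorem shows that a procedure can improve on the constant in Theorem 1 at one state only by having a risk of larger order at some other state. It does not require (b).

THEOREM 2: *Assume* (a). *Suppose that a family of procedures indexed by $c$ has $R(\theta)=O(-c\log c)$ for every $\theta$ as $c\to0$. Then*

$$R(\theta)\ge-[1+o(1)]\,c\log c/I(\theta)\qquad\text{for every }\theta\text{ with }I(\theta)>0.$$

One lemma suffices. Its proof is Wald's argument [16], as adapted to a choice of experiments in [8] and [6], arranged so that Jensen's inequality is used once.

LEMMA 4: *Assume* (a), *and consider any procedure with $\mathcal{E}(N)<\infty$. Let $D$ be the event that it stops and selects the hypothesis of $\theta_0$, and let $\beta=\max_{\varphi\in a(\theta_0)}P_\varphi(D)$. Then*

$$I(\theta_0)\,\mathcal{E}(N)\ge\ell\,P(D)-\log(1+\beta/c). \tag{5.1}$$

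PROOF: Let $n_j$ be the expected number of uses of $E_j$. These numbers add up to $\mathcal{E}(N)$, so by (3.1) there is a $\varphi\in a(\theta_0)$ for which

$$I(\theta_0)\,\mathcal{E}(N)\ge\sum_jn_jI(\theta_0,\varphi,E_j)=-\mathcal{E}\log L_N(\varphi). \tag{5.2}$$

The equality is Wald's identity. It follows by summing over trials, because whether the $i$th trial occurs and uses $E_j$ is settled before that experiment is performed. The sum converges absolutely since $\mathcal{E}(N)<\infty$ and $|z|\le z+2e^{-z}$.

Now $L_n(\varphi)$ is the density of $P_\varphi$ with respect to $P$ on $\mathcal{F}_n$. Summing over the events $\{N=n\}$ gives $\mathcal{E}L_N(\varphi)\le1$ and $\mathcal{E}\{L_N(\varphi)1_D\}=P_\varphi(D)\le\beta$. Let $W$ equal $L_N(\varphi)/c$ on $D$ and $L_N(\varphi)$ elsewhere. Then

$$\mathcal{E}\log L_N(\varphi)+\ell\,P(D)=\mathcal{E}\log W\le\log\mathcal{E}(W)\le\log(1+\beta/c).$$

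Together with (5.2) this is (5.1).

We can now deduce Theorem 2. Its hypothesis makes $\mathcal{E}(N)$ finite for small $c$. Since wrong decisions have positive losses, it also makes $\beta$ and $1-P(D)$ both $O(c\ell)$. The right side of (5.1) is therefore $\ell-O(\log\ell)$, and the theorem follows from $R(\theta_0)\ge c\,\mathcal{E}(N)$.

**6. Miscellaneous remarks.**

1. The proof of Lemma 2 never asks when the wrong estimates occur. An experiment designed for the wrong state may fail to contract the sum used for (4.2), but it cannot increase that sum in the mean. This is why the two counts can be made separately, and why there is no need to wait for the estimate to settle.

2. Suppose that (a) holds, that every hypothesis consists of one state, and that each pair of states is distinguished by at least one $E_j$. The uniform mixture of the $E_j$ shows that $I(\theta)>0$. Since $a(\theta)$ contains every other state, (b) follows, and Theorems 1 and 2 apply to the unmodified procedure A. Also, by Lemma 4, any procedure whose error probabilities are $O(c)$ has $\mathcal{E}(N)\ge\ell/I(\theta_0)-O(1)$, and by Lemmas 2 and 3 procedure A attains this to first order. This is the optimality conjectured in [14]. The proofs are unchanged if the procedure also stops when the threshold is met with equality.

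3. For composite hypotheses, (b) cannot be replaced by $I(\theta)>0$ in Theorem 1. Test $\{\theta_0,\theta_1\}$ against $\{\varphi\}$ with normal outcomes of variance one. Let the means under $(\theta_0,\theta_1,\varphi)$ be $(2,2,0)$ for $E_1$ and $(3,1,0)$ for $E_2$. Then $E(\theta_1)=E(\varphi)=E_1$, $I(\theta_1)=I(\varphi)=2$ and $I(\theta_0)=9/2$. If procedure A begins with $E_1$ and breaks ties against $\theta_0$, it never uses $E_2$. Lemmas 3 and 4, applied with $E_1$ as the only experiment, give $\mathcal{E}(N)\ge\ell/2-O(1)$, whereas $\ell/I(\theta_0)=2\ell/9$.

4. The bounds (4.1) and (4.2) hold for every $c$, and they yield a remainder term if the variances are finite, as in [3]. For $0<t\le\frac12$, Taylor's formula gives

$$e^{-tz}\le1-tz+\tfrac12t^2z^2\max(1,e^{-z/2})\le1-tz+\tfrac12t^2(z^2+3e^{-z}).$$

Hence $b(t)\ge tI(\theta_0)-Kt^2$ for a constant $K$. Taking $t=\ell^{-1/2}$ in (4.2), we obtain $\mathcal{E}(N)\le\ell/I(\theta_0)+O(\ell^{1/2})$. For the finer theory of second order terms see [9].
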